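# A Polynomial-time Algorithm for Approximate Egalitarian Trigger Equilibria of Two-player Stochastic Games at Every Discount Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Munoz de Cote and Littman showed how to approximate the egalitarian Nash equilibrium of a repeated two-player stochastic game when the players are infinitely patient. We remove the patience assumption for players who can observe public lotteries. At any discount factor, and even if the game is played only once, our algorithm competes with all *trigger equilibria*, those whose on-path actions are determined by the public history. It either reports correctly that there is none, or returns an $\epsilon$-Nash equilibrium whose egalitarian value is at most $\epsilon$ below the best of them. In turn-based games it always returns such a profile, and the comparison is with all Nash equilibria. The running time is polynomial in the input length, with $\epsilon$ and the discount factors written in binary.

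## 1 Problem Statement

A two-player stochastic game (Shapley, 1953) has finitely many states and actions, an initial state $s_0$, transition probabilities, and utilities of magnitude at most $U_{\max}$. After each step, play goes on with probability $\gamma<1$. One play of the game is a *round*. The game is *turn-based* if, in each state, at most one player has more than one action.

In the repeated game, a finished round is followed by a new one with probability $\delta<1$. A player's payoff is $1-\delta$ times its expected total utility. Both players observe the states, the actions and the ends of rounds. Thus $\delta=0$ gives an arbitrary discounted stochastic game, and $\delta\to1$ leads to average payoffs.

A profile is an *$\epsilon$-Nash equilibrium* if neither player can raise its payoff by more than $\epsilon$ by changing strategy. Let $v=(v_1,v_2)$ be the pair of minimax values. The *egalitarian value* of a payoff pair $x$ is $\min_v(x)=\min(x_1-v_1,x_2-v_2)$.

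Building on Littman and Stone (2005), Munoz de Cote and Littman (2008) find an approximate equilibrium of nearly maximal egalitarian value under average payoffs. Their running time is polynomial in the size of the game, $U_{\max}$, $1/\epsilon$ and $1/(1-\gamma)$. Infinite patience lets them choose the behavior first and attach threats afterward. For a given $\delta<1$, the future must outweigh each player's temptation at every step. What can be promised in one state then depends, circularly, on what can be promised in the others.

We allow a public lottery before each step. A *plan* specifies these lotteries and announces a joint action at each step as a function of the public history. A player's *floor* at an announcement is the most it can get by choosing any action against the other's announced action and receiving its minimax value from then on. A plan has *slack* $\theta$ if, almost surely at every announcement, each player's expected remaining payoff is at least its floor minus $\theta$. The plans with slack $0$ are exactly the on-path behaviors of trigger equilibria (Section 2.1).

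**Theorem.** *There is a deterministic polynomial-time algorithm that takes a two-player stochastic game with $\gamma<1$ and numbers $\delta\in[0,1)$, $\theta\ge0$, $\epsilon>0$, all rational and in binary, and does one of the following.*

1. *It reports, correctly, that no plan has slack $\theta$.*
2. *It returns a $(\theta+\epsilon)$-Nash equilibrium with public lotteries. The payoff $x$ of this profile satisfies $\min_v(x)\ge\min_v(x')-\epsilon$ for the payoff $x'$ of every plan with slack $\theta$.*

*The profile is returned as a program. The program uses polynomial memory and polynomial time per step, however long the game has lasted.*

Section 5 shows that the first outcome never occurs in turn-based games, where $\theta=0$ covers all Nash equilibria. It also recovers the guarantee of Munoz de Cote and Littman as the patient case.

With simultaneous moves, the benchmark leaves out equilibria that mix privately on the path of play. Some such restriction is to be expected. The case $\gamma=\delta=0$ is a bimatrix game, where finding an approximate equilibrium is PPAD-hard (Chen et al., 2009) and optimizing over equilibria is NP-hard (Gilboa & Zemel, 1989).

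## 2 Background

The repeated game is itself a stochastic game with discount factor $\lambda=\gamma+(1-\gamma)\delta$, where a fresh copy of $s_0$ marks the start of a round. We work with that game.

A *move* $e$ is a state together with a joint action. It pays $r_e=(r_{e,1},r_{e,2})$ and continues to state $s'$ with probability $p_e(s')$, where $\sum_{s'}p_e(s')=\lambda$. States with $p_e(s')>0$ are its *successors*.

We apply one positive affine map to both players' utilities so that $r_e\in[0,1-\lambda]^2$, and rescale $\epsilon$ and $\theta$ accordingly. All payoffs then lie in $[0,1]^2$, and we may assume $\epsilon\le1$. Let $\eta$ be the largest power of $1/2$ with
$$\eta\le\epsilon(1-\lambda)/20 .$$
The *grid* is the set of multiples of $\eta$ in $[-1,1]$. A scalar added to a vector is added to every coordinate.

### 2.1 Minimax Strategies

Write $v_i(s)$ for player $i$'s minimax value from state $s$. Its floor at move $e$ is
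$$d_{e,i}=\max_{e'}\Big(r_{e',i}+\sum_{s'}p_{e'}(s')v_i(s')\Big),$$
where $e'$ ranges over the moves that differ from $e$ at most in $i$'s action.

A plan with slack $0$ becomes a Nash equilibrium when the first departure from it triggers the opponent's minimax attack. Conversely, every trigger equilibrium follows a plan with slack $0$. Otherwise, on the event that a player's remaining payoff is below its floor, it could gain by taking the maximizing action and then playing defensively. This is the standard penal-code argument (Abreu, 1988).

Asadi et al. (2026, Theorem 1.1) show that the values of a concurrent reachability game with rational data can be approximated within $2^{-a}$ in deterministic time polynomial in $a$ and the input length. They credit the underlying method, and the discounted case, to a preprint of OpenAI. Their theorem applies to $v_i$: let move $e$ enter a winning sink with probability $r_{e,i}$ and a losing sink with probability $1-\lambda-r_{e,i}$.

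We use it to compute $\hat v_i(s)$ within $\eta(1-\lambda)/2$ of $v_i(s)$. The *attack strategy* against $i$ plays minimax in each one-step matrix game with continuation values $\hat v_i$. It concedes at most $\eta(1-\lambda)$ per step relative to $v_i$, so it holds $i$ to $v_i(s)+\eta$ from every state. Computing the floors from $\hat v$ and subtracting $\eta$ gives $\hat d$ with
$$d-2\eta\le\hat d\le d .$$

This is our only use of the new solver. If $v_i^{\rm round}$ denotes the value of a single round, then
$$v_i(s)=(1-\delta)v_i^{\rm round}(s)+\delta\, v_i^{\rm round}(s_0),$$
because rounds can be attacked and defended separately. So ordinary value iteration also suffices if time polynomial in $1/(1-\gamma)$ is acceptable, with $\delta$ and $\epsilon$ still in binary.

### 2.2 Markov Decision Processes

Write a payoff pair as $x=(y+g,y)$, and call $y$ its *height* and $g$ its *gap*. For a weight $w\in[0,1]$, let $\sigma_w(x)=wx_1+(1-w)x_2=y+wg$. We use a Markov decision process (MDP) in which the gap is part of the state and the height is the objective.

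A *strip system* $I$ gives each move either the empty set or an interval $I_e=[\ell_e,u_e]$ with endpoints on the grid. Moves with nonempty intervals are *live*. Every successor of a live move must have a live move. A *node* is a pair $z=(e,g)$ with $e$ live and $g\in[-1,1]$, and it is *allowed* if $g\in I_e$.

A *decision* $D$ at $e$ chooses, for each successor $s'$, a finite lottery over allowed nodes $z'=(e',g')$ with $e'$ at $s'$. For a function $\varphi$ on nodes, let $D\varphi=\sum_{s'}p_e(s')\,\mathbb E[\varphi(z')\mid s']$. Define $Dg'$ in the same way from the next gap. The reward of the decision is
$$\rho(z,D)=\min(r_{e,2},\; r_{e,1}+Dg'-g).$$
With this definition, $Y=\rho(z,D)+D\varphi$ satisfies
$$(Y+g,\,Y)\le r_e+(D\varphi+Dg',\,D\varphi).\tag{1}$$
That is, promising heights $\varphi$ next step delivers at least height $Y$ at gap $g$ now.

The operator $(\mathcal B\varphi)(z)=\sup_D(\rho(z,D)+D\varphi)$ is monotone and satisfies $\mathcal B(\varphi+t)=\mathcal B\varphi+\lambda t$. Its unique bounded fixed point $F$ is the *frontier* of $I$. Since $-2\le\rho\le1-\lambda$, every frontier takes values in $[-2/(1-\lambda),1]$. This interval has length at most $B=3/(1-\lambda)$.

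There is a dual form. Put
$$V^\varphi_s(w)=\sup\{\varphi(e,g)+wg:\ e\text{ at }s,\ g\in I_e\},\qquad Q^\varphi_e(w)=\sigma_w(r_e)+\sum_{s'}p_e(s')V^\varphi_{s'}(w).$$
We have $\rho(z,D)=\min_{w}\big(\sigma_w(r_e)+wDg'-wg\big)$, and the pairs $(D\varphi,Dg')$ form a bounded convex set. The minimax theorem therefore gives
$$(\mathcal B\varphi)(e,g)=\min_{w\in[0,1]}\big(Q^\varphi_e(w)-wg\big).\tag{2}$$
In particular, $\mathcal B\varphi$ is concave in $g$, with slopes in $[-1,0]$.

To start play we use an *opening node* $z_0=(e_0,g_0)$. The artificial move $e_0$ has zero reward and $p_{e_0}(s_0)=1$. The gap $g_0$ is $\hat v_1(s_0)-\hat v_2(s_0)$, clipped to $[-1,1]$. In line with (2), we set $F(z_0)=\min_w(V^F_{s_0}(w)-wg_0)$.

### 2.3 Other Solutions for Stochastic Games

Substituting the solver of Section 2.1 into the algorithm of Munoz de Cote and Littman already removes its pseudo-polynomial step. The result still requires infinite patience.

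For impatient players, the usual approach iterates on sets of promised payoffs (Abreu et al., 1990; Murray & Gordon, 2007). Abreu and Sannikov (2014) and Abreu et al. (2020) accelerate this iteration for pure-strategy subgame-perfect equilibria with public lotteries. We know of no bound on their number of iterations that is polynomial in the input length.

Two results with running-time bounds are closest to ours. Zhang et al. (2023) approximate optimal extensive-form correlated equilibria of two-player turn-based games in time polynomial in $\log(1/\epsilon)$. Their games are acyclic, and unrolling a discounted game costs time polynomial in $1/(1-\lambda)$. Gan and Majumdar (2025) treat infinite horizons, correlated equilibria and any fixed number of players, in time polynomial in $1/\epsilon$ and $1/(1-\lambda)$. Our bound is polynomial in $\log(1/\epsilon)$ and $\log(1/(1-\lambda))$ together.

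Like those papers, we compare an approximate equilibrium with the best exact one. Unlike them, we bound the gain from deviating only as seen from the start of the game, which is the notion used by Munoz de Cote and Littman. After an unlikely history, the conditional gain may be larger.

Our frontier computation borrows two ideas. The first is to single out the points at which a constraint binds (Abreu et al., 2020; Zhang et al., 2022, 2023). The second is that the welfare weight stays fixed until a constraint binds (Thomas & Worrall, 1988; Kocherlakota, 1996).

## 3 Algorithm Description

The algorithm replaces the floors with restrictions on the gap alone. Define
$$c(e,g)=\max(\hat d_{e,1}-g,\ \hat d_{e,2})-\theta,$$
so that $(y+g,y)\ge\hat d_e-\theta$ exactly when $y\ge c(e,g)$. We compute a frontier, discard the gaps at which it falls below $c$, and repeat. We do not wait for convergence. We stop at level $J$, where
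$$T=\lceil\log_2(B/\eta)\rceil,\qquad J=T^2+1 .$$

Figure 1 gives the main routine. We write $F_n$ for the frontier of the strip system $I^n$.

```
Define StripEgal(game, δ, θ, ε):
    // Find threats and floors
    Compute the attack strategies and the function c
    // Narrow the strips
    Let I^0 give every move the interval [-1,1]
    For n = 0, ..., J:
        If s_0 has no live move in I^n:
            Return "no plan has slack θ"
        Let f_n := Frontier(I^n)
        If n < J: Let I^(n+1) := Shrink(I^n, f_n)
    Return the plan that draws z from Decide(z_0, J)
        and runs Play(z, J), with the first departure
        answered by the attack strategy forever
```
Figure 1: The main algorithm.

There are three subroutines.

- **Frontier**$(I^n)$ returns a function $f_n$ with $F_n\le f_n\le F_n+\eta$. It is concave in $g$, has slopes in $[-1,0]$, and can be evaluated exactly in polynomial time (Claims 1 and 2).
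- **Shrink**$(I^n,f_n)$ replaces each interval by the convex hull of its grid points $g$ with $f_n(e,g)\ge c(e,g)-\eta$. Because $f_n-c$ is concave in $g$, binary search finds the new endpoints. Then, as long as some live move has a successor with no live move, it empties that move's interval.
- **Decide**$(z,k)$ returns a decision $D$ for $I^k$, supported on nodes with grid gaps, such that $\rho(z,D)+DF_k\ge F_k(z)-4\eta$ (Claim 3).

The strips are nested, so $\Delta_n=F_{n-1}-F_n$ is nonnegative. Concavity of $f_{n-1}-c$ gives
$$F_{n-1}(z)\ge c(z)-2\eta\qquad\text{for every }z\text{ allowed by }I^n .\tag{3}$$

The plan remembers a level $n\ge1$ and a node $z$ allowed by $I^n$. It promises height $F_{n-1}(z)$, which nearly meets the floors by (3). But level-$n$ decisions alone deliver only about $F_n(z)$. To make up the difference, the plan sometimes drops to an earlier, more generous level. Dropping too often would exhaust the levels, so we put a price
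$$\kappa_k=2^{-\lfloor (k-1)/T\rfloor}$$
on each unit of promise left uncovered at level $k$.

Let $D_k=\text{Decide}(z,k)$ and $A_k=\rho(z,D_k)+D_kF_{k-1}$. For a distribution $\mu$ on $\{1,\dots,n\}$, define
$$\Psi(\mu)=\Big[F_{n-1}(z)-\sum_k\mu_kA_k\Big]^+ +\sum_k\mu_k\,\kappa_k\,D_k\Delta_k .\tag{4}$$
The first term is the part of the promise that is broken now. The second is the price of what remains uncovered. Let $\hat\Psi$ be the same expression with $f_k$ in place of every $F_k$. Each term changes by at most $\eta$, so $|\hat\Psi-\Psi|\le2\eta$. Minimizing $\hat\Psi$ is a linear program. Figure 2 shows the resulting rule.

```
Define Play(z = (e,g), n):
    Announce the move e
    For k = 1, ..., n: Let D_k := Decide(z, k)
    Let μ minimize the estimate of (4)
    Observe the next state
    Publicly draw k from μ, then z' from D_k
    Continue with Play(z', k)
```
Figure 2: One step of the plan.

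## 4 Algorithm Analysis

Claims 1–3 implement the subroutines. Claim 4 shows that narrowing the strips loses no plan with slack $\theta$. Claim 5 shows that $J$ levels are enough.

### 4.1 Computing a Frontier

Fix a strip system. Its MDP has infinitely many states, but the heights at the *end nodes* $(e,\ell_e)$ and $(e,u_e)$ determine the rest.

For a vector $h$ indexed by the end nodes, let $\varphi\vee h$ equal $\max(\varphi,h)$ at end nodes and $\varphi$ elsewhere. Let $F^h$ be the fixed point of the contraction $\varphi\mapsto\mathcal B(\varphi\vee h)$. Define
$$K=\{h:\ F^h\le h\text{ at every end node}\}.$$

**Claim 1**: *For rational $h$, membership in $K$ can be decided in polynomial time. If $h\in K$, then $F^h$ can be evaluated exactly in polynomial time.*

Give each live move two lines,
$$L_e(w)=h(e,\ell_e)+w\ell_e,\qquad R_e(w)=h(e,u_e)+wu_e .$$
For a set $O$ of live moves, let $V^O(w),Q^O(w)$ be the unique solution of the finite MDP equations
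$$V_s=\max\Big(\max_{e\text{ live at }s}\max\big(L_e(w),R_e(w)\big),\ \max_{e\in O\text{ at }s}Q_e\Big),\qquad Q_e=\sigma_w(r_e)+\sum_{s'}p_e(s')V_{s'} .\tag{5}$$

The test sweeps $w$ from $0$ to $1$. Each live move is first *waiting*, then *open*, then *closed*, and $O$ is the set of open moves. Repeatedly find the least weight in $[0,1]$, at or after the current one, at which one of these events occurs:

- a waiting move has $Q^O_e(w)\le L_e(w)$;
- an open move has $Q^O_e(w)\le R_e(w)$.

Go to that weight and advance the status of one such move. Accept when all moves are closed, and reject if there is no event before then. After acceptance, use $O=\emptyset$ for the remaining weights.

The claim follows from four facts.

1. *The sweep takes polynomial time.*

   There are at most two events per move. The vector $V^O(w)$ is the least solution of the inequalities obtained from (5) by requiring $V_s$ to be at least each term of the maximum. These inequalities are linear in $(w,V)$. So the weights in $[0,1]$ at which a given event occurs form an interval, whose endpoints are found by linear programming. These programs do not involve the current weight, so bit lengths do not accumulate.

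2. *Let $Q$ be continuous on $[0,1]$. Put $\psi(g)=\min_{w'}(Q(w')-w'g)$ and $N(w)=\max_{g\in I_e}(\psi(g)+wg)$. Then $N\le Q$. If $Q(\alpha)\le L_e(\alpha)$, then $N\le L_e$ on $[0,\alpha]$. If $Q(\beta)\le R_e(\beta)$, then $N\le R_e$ on $[\beta,1]$.*

   For every $w'$ we have $N(w)\le Q(w')+\max_{g\in I_e}(w-w')g$. Take $w'=w$, $w'=\alpha$ and $w'=\beta$ in turn.

3. *If the sweep accepts, then $h\in K$.*

   At an event, the term added to or removed from (5) is at most a line that is already present. So the solution at that weight does not change, and the successive solutions join into continuous functions $\tilde V,\tilde Q$ on $[0,1]$.

   Let $\psi(e,g)=\min_w(\tilde Q_e(w)-wg)$. Apply Fact 2 to each move, with $\alpha$ and $\beta$ the weights at which it opened and closed. This gives $V^{\psi\vee h}\le\tilde V$. By (2), $\mathcal B(\psi\vee h)\le\psi$, and monotonicity gives $F^h\le\psi$. Finally, $\psi(e,\ell_e)\le\tilde Q_e(\alpha)-\alpha\ell_e\le h(e,\ell_e)$, and likewise at $u_e$ with $\beta$.

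4. *If $h\in K$, the sweep accepts and $\tilde Q=Q^{F^h\vee h}$.*

   Write $V,Q$ for $V^{F^h\vee h},Q^{F^h\vee h}$. These functions are convex and continuous. Form $N_e$ from $Q_e$ as in Fact 2. By (2), $V_s$ is the maximum of $L_e$, $R_e$ and $N_e$ over the live moves at $s$.

   Fix $e$. Let $a$ and $b$ be the least minimizers of $Q_e(w)-w\ell_e$ and $Q_e(w)-wu_e$, so $a\le b$. Since $h\in K$, we have $Q_e(a)\le L_e(a)$ and $Q_e(b)\le R_e(b)$. Hence there is a first weight $\alpha_e\le a$ with $Q_e\le L_e$, and a first weight $\beta_e\in[\alpha_e,b]$ with $Q_e\le R_e$.

   On $[0,\alpha_e]\cup[\beta_e,1]$, Fact 2 lets us drop $N_e$ from the maximum. On $[\alpha_e,\beta_e]$ we may replace $N_e$ by $Q_e$, for the following reason. If $w\le a$, convexity gives $N_e(w)\le Q_e(w)\le L_e(w)$. If $a\le w\le b$, then $Q_e$ has a subgradient in $[\ell_e,u_e]$ at $w$, so $N_e(w)=Q_e(w)$.

   Now suppose that every event so far has occurred at the corresponding $\alpha_e$ or $\beta_e$, and that no remaining threshold has been passed. Let $w^*$ be the least $\alpha_e$ of a waiting move or $\beta_e$ of an open move. From the current weight through $w^*$, the pair $(V,Q)$ solves (5), so it equals $(V^O,Q^O)$. The next event therefore occurs at $w^*$, for a move whose threshold is $w^*$. Induction proves the fact.

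By Fact 4 and (2), $F^h(e,g)$ is the minimum of $\tilde Q_e(w)-wg$. Computing it takes one linear program for each stretch between events. This proves the claim.

**Claim 2**: *Frontier can be implemented in polynomial time.*

The map $(\varphi,h)\mapsto\mathcal B(\varphi\vee h)$ is monotone and convex at each node. By iteration, $F^h$ is nondecreasing and convex in $h$, and $F^h\ge F$. For $t\ge0$ we have
$$\mathcal B\big((F^h+\lambda t)\vee(h+t)\big)\le F^h+\lambda t,$$
so $F^{h+t}\le F^h+\lambda t$.

Let $h^*$ be the restriction of $F$ to the end nodes. Then $F^{h^*}=F$. It follows that $K$ is closed and convex, and that $h^*$ is its least element. It also follows that
$$\|h-(h^*+t)\|_\infty\le(1-\lambda)t/2\quad\Longrightarrow\quad h\in K,\tag{6}$$
because $\lambda\big(t+(1-\lambda)t/2\big)\le t-(1-\lambda)t/2$.

We use a result of Grötschel et al. (1988, Section 4.3). Suppose a convex body is given by a membership oracle, a ball inside it and a bound on its radius. For a linear objective and $\zeta>0$, one can find in oracle-polynomial time a point $\bar h$ within $\zeta$ of the body. Its objective exceeds by at most $\zeta$ the objective at any point whose $\zeta$-ball lies in the body.

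Let $t_0=2(B+1)/(1-\lambda)$. By (6), the bounded body $K\cap\{h\le t_0+1\}$ contains the unit ball around the constant vector $t_0$. Let $m$ be the number of end nodes. Minimize the sum of coordinates with $\zeta=\eta(1-\lambda)^2/(9m)$, using Claim 1 as the oracle.

By (6), the $\zeta$-ball around $h^*+2\zeta/(1-\lambda)$ lies in the body. So the coordinates of $\bar h-h^*$ sum to at most $\zeta+2m\zeta/(1-\lambda)$, and each is at least $-\zeta$. Hence
$$\|\bar h-h^*\|_\infty\le\zeta',\qquad\text{where }\zeta'=3m\zeta/(1-\lambda).$$
Put $h=\bar h+2\zeta'/(1-\lambda)$. Then $h\in K$ by (6), and $h\le h^*+\eta$. So $F\le F^h\le F+\eta$. By (2) and Claim 1, $f=F^h$ has the other required properties.

**Claim 3**: *Decide can be implemented in polynomial time, also at the opening node.*

Drop the level from the notation and let $z=(e,g)$. Put
$$Y(D)=r_{e,2}+Df,\qquad G(D)=r_{e,1}-r_{e,2}+Dg'-g .$$
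Then $|G|\le2$ and $\rho(z,D)+Df=Y+\min(0,G)$.

For a weight $w$, let $D^w$ choose at each successor an allowed grid node maximizing $f(e',g')+wg'$. By concavity, this takes one binary search per move. The function $F(e',g')+wg'$ is 1-Lipschitz in $g'$, and $f\ge F$. So (2) gives
$$Y(D^w)+wG(D^w)\ge Q^F_e(w)-wg-\eta\ge F(z)-\eta .$$

If $G(D^0)\ge0$, return $D^0$. Otherwise, if $G(D^1)\le0$, return $D^1$. In the remaining case, bisect to find $w<w'\le w+\eta$ with $G(D^w)<0\le G(D^{w'})$, and return the mixture of these two decisions that has $G=0$. (This is a one-step version of the egalitarian search of Munoz de Cote and Littman.) Both decisions have $Y+wG\ge F(z)-3\eta$, so the mixture has $Y\ge F(z)-3\eta$.

In every case, $\rho(z,D)+Df\ge F(z)-3\eta$. Replacing $f$ by $F$ costs at most another $\eta$.

### 4.2 Bounding the Best Plan

**Claim 4**: *If some plan with slack $\theta$ has payoff $x'$, then StripEgal returns a profile, and*
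$$\min(x'_1-g_0,\ x'_2)\le F_J(z_0).$$

At an announcement of that plan, let $e$ be the move and let $(y+g,y)$ be the expected remaining payoff. We show by induction on $n$ that, almost surely, all these nodes $(e,g)$ are allowed by $I^n$. This is true for $n=0$.

Suppose it is true for $n$. Let $\nu$ be the essential supremum of $y-F_n(e,g)$ over all announcements. Conditioning on the next announcement gives, for every $w$,
$$y+wg\le Q^{F_n}_e(w)+\lambda\nu .$$
By (2), $y\le F_n(e,g)+\lambda\nu$. So $\nu\le\lambda\nu$, and $\nu\le0$.

The plan has slack $\theta$ and $\hat d\le d$, so $c(e,g)\le y\le f_n(e,g)$. The function $f_n-c$ is 1-Lipschitz in $g$. Hence the nearest grid points at or below $g$ and at or above $g$ both pass the test in Shrink, and $g$ stays in the interval.

The final loop of Shrink cannot remove a move that the plan uses with positive probability. Each successor of such a move has another such move, so none of them can be the first to go. This completes the induction, and it shows that $s_0$ keeps a live move.

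The argument for $\nu\le0$ also applies at level $J$, and gives $\sigma_w(x')\le V^{F_J}_{s_0}(w)$. Subtracting $wg_0$ and minimizing over $w$ proves the claim.

### 4.3 Keeping Promises

**Claim 5**: *At node $z$ and level $n$, the distribution chosen by Play satisfies*
$$\Psi(\mu)\le\kappa_n\Delta_n(z)+13\eta .$$

For $1\le k\le n$, put
$$b_k=\min\big(D_k\Delta_k,\ \Delta_k(z)\big),\qquad Y_k=F_k(z)+b_k,$$
so that $F_k(z)\le Y_k\le F_{k-1}(z)$. Define an error-free version of (4),
$$\Psi^\circ(\mu)=\Big[F_{n-1}(z)-\sum_k\mu_kY_k\Big]^+ +\sum_k\mu_k\kappa_kb_k .$$

1. *For every $\mu$, we have $\Psi(\mu)\le\Psi^\circ(\mu)+8\eta$.*

   The decision $D_k$ is also a decision for $I^{k-1}$. Together with the guarantee of Decide, this gives
   $$F_k(z)+D_k\Delta_k-4\eta\le A_k\le F_{k-1}(z).$$
   Hence $A_k\ge Y_k-4\eta$ and $D_k\Delta_k\le b_k+4\eta$. Now use $\kappa_k\le1$.

2. *If $n\le T$ or $\Delta_n(z)\le\eta$, some $\mu$ has $\Psi^\circ(\mu)\le\kappa_n\Delta_n(z)+\eta$.*

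   Put all the weight on level $n$. Then $\Psi^\circ=\Delta_n(z)-b_n+\kappa_nb_n\le\Delta_n(z)$. Either $\kappa_n=1$, or this is at most $\eta$.

3. *If $n>T$ and $\Delta_n(z)>\eta$, some $\mu$ has $\Psi^\circ(\mu)\le\kappa_n\Delta_n(z)$.*

   Let $t_k=F_k(z)-F_n(z)$. Then $t_{n-1}>\eta$, while $t_{n-T-1}\le B\le2^T\eta$. So the inequality $t_{k-1}>2t_k$ cannot hold for all $T$ indices $k\in\{n-T,\dots,n-1\}$. Choose an index $k$ at which it fails.

   Then $b_k\le\Delta_k(z)=t_{k-1}-t_k\le t_k$. Also $\kappa_k\le2\kappa_n$, since $k\ge n-T$. Therefore
   $$\kappa_kb_k\le\kappa_n(b_k+t_k)=\kappa_n\big(Y_k-F_n(z)\big),\qquad \kappa_nb_n=\kappa_n\big(Y_n-F_n(z)\big).$$
   Since $Y_n\le F_{n-1}(z)\le Y_k$, some mixture of levels $n$ and $k$ has mean height exactly $F_{n-1}(z)$. For that mixture, the first term of $\Psi^\circ$ vanishes and the second is at most $\kappa_n\Delta_n(z)$.

These facts give $\min\Psi\le\kappa_n\Delta_n(z)+9\eta$. Minimizing $\hat\Psi$ in place of $\Psi$ costs at most $4\eta$, which proves the claim.

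### 4.4 Combining the Claims

We can now prove the theorem. By Claim 4, a report that no plan has slack $\theta$ is correct. Suppose that a profile is returned and that both players follow it.

Let $(z_t,n_t)$ be the memory at step $t\ge1$, where $z_t=(e_t,g_t)$. Write $\mathbb E_t$ for expectation given the public history through that step's announcement. Let $\xi_t$ be the first term of (4) at that step, and let $\Phi_t=\kappa_{n_t}\Delta_{n_t}(z_t)\ge0$. Claim 5 says that
$$\xi_t+\lambda\,\mathbb E_t\Phi_{t+1}\le\Phi_t+13\eta .$$
Since $\Phi_1\le2^{-T}B\le\eta$, summing gives
$$\mathbb E\sum_{t\ge1}\lambda^{t-1}\xi_t\le M,\qquad\text{where }M=\frac{14\eta}{1-\lambda}.\tag{7}$$

Let $\pi_t$ be the promised payoff pair, with height $F_{n_t-1}(z_t)$ and gap $g_t$. By (1) and the definition of $\xi_t$,
$$\pi_t-\xi_t\le r_{e_t}+\lambda\,\mathbb E_t\pi_{t+1}.$$
The promises are bounded, so we may iterate. The true remaining payoff $x^{(t)}$ satisfies
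$$x^{(t)}\ge\pi_t-M_t,\qquad\text{where }M_t=\mathbb E_t\sum_{j\ge t}\lambda^{j-t}\xi_j .\tag{8}$$

*Payoffs.* We have $F_{J-1}\ge F_J$. Applying (1) to the opening decision and using (7) and (8), the payoff $x$ of the profile satisfies
$$\min(x_1-g_0,\ x_2)\ge F_J(z_0)-4\eta-M .$$
Also, $\min_v(x)=\min(x_1-(v_1-v_2),\,x_2)-v_2$, and $g_0$ is within $\eta$ of $v_1-v_2$. So Claim 4 gives
$$\min\nolimits_v(x)\ge\min\nolimits_v(x')-6\eta-M\ge\min\nolimits_v(x')-\epsilon$$
for the payoff $x'$ of every plan with slack $\theta$.

*Incentives.* Fix any strategy of player $i$. Couple its play with the compliant play until the first step $\tau$ at which it departs from an announcement. Then $\tau$ is a stopping time for the compliant history together with $i$'s independent private coins.

From step $\tau$ on, the attack strategy holds $i$ to $d_{e_\tau,i}+\eta$. By (3), (8) and $\hat d\ge d-2\eta$, complying would have paid at least $d_{e_\tau,i}-\theta-4\eta-M_\tau$. So the gain from deviating is at most
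$$\theta+5\eta+\mathbb E\big[\lambda^{\tau-1}M_\tau;\ \tau<\infty\big]
=\theta+5\eta+\mathbb E\sum_{j\ge\tau}\lambda^{j-1}\xi_j .$$
Every $\xi_j$ is nonnegative, so (7) bounds this by $\theta+5\eta+M\le\theta+\epsilon$.

*Running time.* There are $J+1=O\big(\log^2\frac{2}{\epsilon(1-\lambda)}\big)$ calls to Frontier. All strip endpoints lie on one fixed grid, so the inputs to these calls do not grow. Between steps, the profile stores only a move, a grid point, a level and the identity of any deviator. Each step takes at most $J$ calls to Decide, polynomially many evaluations of the $f_k$, and one linear program. This completes the proof. ∎

## 5 Special Cases

### 5.1 Turn-based Games

**Corollary 1.** *In a two-player turn-based stochastic game with $\gamma,\delta<1$, one can compute in polynomial time an $\epsilon$-Nash equilibrium with public lotteries whose egalitarian value is at most $\epsilon$ below that of every Nash equilibrium, with or without public lotteries.*

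Take any Nash equilibrium, and form a plan by letting a public lottery make the mover's random choices. The distribution of play is unchanged.

This plan has slack $0$. Suppose the mover's floor were violated with positive probability at some step. In the original equilibrium, the mover would know this on drawing its action, and could gain by switching to the maximizing action and then defending. If the other player's floor were violated, that player would know it on seeing the action, and could gain by defending from the next step on.

A Nash equilibrium exists (Fink, 1964). So the theorem with $\theta=0$ always returns a profile, and the corollary follows.

### 5.2 Patient Players

Let $P$ be the egalitarian point of a single round, that is, a feasible payoff maximizing $\min_v$. Then $P\ge v$, since both players can defend. In the original units, let $H=U_{\max}/(1-\gamma)$.

**Corollary 2.** *In any two-player stochastic game with $\gamma,\delta<1$ and $2H(1-\delta)\le\epsilon$, one can compute in polynomial time a $2\epsilon$-Nash equilibrium with public lotteries whose egalitarian value is at least $\min_v(P)-\epsilon$.*

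Consider the plan that achieves $P$ afresh in every round. Player $i$'s remaining payoff is always at least $\delta P_i-(1-\delta)H$, and its floor is at most $\delta v_i+(1-\delta)H$. So the plan has slack $\epsilon$. Apply the theorem with $\theta=\epsilon$.

For average payoffs, run the algorithm with $\delta=0$ and $\theta=2H$, a slack that every plan has. The resulting plan pays some $x$ with $\min_v(x)\ge\min_v(P)-\epsilon\ge-\epsilon$. Repeat it in every round, and attack forever after a departure. The round of the departure does not affect the long-run average, and later rounds pay the deviator at most $v_i+\epsilon\le x_i+2\epsilon$. This is the guarantee of Munoz de Cote and Littman, with lotteries in place of their alternation.

### 5.3 Other Targets

The objective enters the algorithm only through $g_0$. We may instead take $g_0$ to be the gap of any rational target $x^*$, clipped to $[-1,1]$. Clipping changes $\min(x_1-g_0,x_2)$ only by a constant on $[0,1]^2$. So if some plan with slack $\theta$ pays at least $x^*$, the algorithm returns a $(\theta+\epsilon)$-Nash equilibrium with public lotteries that pays at least $x^*-\epsilon$.

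## 6 Future Work

The sweep in Claim 1 relies on the gap being a single number, and we do not know a replacement for three players. It would also be useful to output a polynomial-size table in place of a program, and to identify simultaneous-move games in which private mixing on the path of play can be optimized efficiently.
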